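# Pathwise Turnpikes Above the Critical Penalty in Wasserstein Distributionally Robust Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax control of a discrete-time linear system against disturbance laws penalized by their squared Wasserstein distance from empirical data. Wu and Ji proved a mean–covariance turnpike for quadratic costs and stationary moments, under conditions that confine the disturbance to the input channels. We assume instead stabilizability, detectability, and a penalty $\lambda$ above the critical value $\lambda_*$ of the game Riccati recursion. We prove a two-sided exponential turnpike, in mean square, for the optimal processes themselves, and hence for their laws. The theorem allows a Hilbert state space, time-varying data with bounded second moments, convex support and radius constraints, and smooth convex costs whose curvature is controlled by the quadratic weights. Near $\lambda_*$ the decay exponent is at least $c\sqrt{\lambda-\lambda_*}$, and this order cannot be improved. For quadratic costs, unconstrained disturbances and nonsingular empirical covariances, $\lambda>\lambda_*$ is also necessary. Under an additional strong convexity condition, the turnpike extends to unpenalized Wasserstein balls whose radius is small relative to the spread of the data.

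**Index Terms.** Wasserstein distributional robustness, turnpike property, minimax control, disturbance attenuation.

## I. Introduction

### A. Background

A controller designed from disturbance samples can be protected against sampling error by letting an adversary modify the empirical law at a price [2], [3]. Over a long horizon, one expects the solution of this game to follow a horizon-independent reference except near the two ends. This is the turnpike property.

Wu and Ji [1] established it for the means and the covariance of the linear-quadratic game. In the notation of Section II, they require
$$W:=BR^{-1}B^\top-\lambda^{-1}\Xi\Xi^\top\succeq0,$$
stabilizability of $(A,W^{1/2})$, observability of $(A,Q^{1/2})$, and constant empirical moments. They also require a nondecreasing Riccati sequence whose limit passes the one-step concavity test. The condition $W\succeq0$ forces $\operatorname{range}\Xi\subseteq\operatorname{range}B$.

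They ask whether the actual state laws have a turnpike, and whether time-varying moments can be treated. They also propose infinite-dimensional extensions. We settle these points and determine the exact range of penalties for their model with nonsingular covariance.

### B. Related work

Kim and Yang [3] derived the optimal policies of the quadratic game and its finiteness threshold for a fixed horizon. Their Riccati convergence theorem also assumes $W\succeq0$. The link between game Riccati recursions and disturbance attenuation is classical [4]. Convergence and finite escape for the continuous-time indefinite equation are studied in [5].

Sun and Yong [6] proved a distributional turnpike for continuous-time linear-quadratic zero-sum games, and [7] treats regime switching. The hypotheses of [6] include stability of the uncontrolled system and uniform concavity in the maximizer's open-loop control. Neither is needed here. For one player, stationary processes serve as turnpikes in [8], and exponential decay of perturbations on scenario trees is proved in [9].

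Our proofs borrow three ideas. Sinha, Namkoong and Duchi [10] observed that a large Wasserstein penalty makes the adversary's problem strongly concave. Grüne, Schaller and Schiela [11] derived turnpikes by exponentially rescaling a uniformly invertible optimality system. The square-root rate uses the weight method of Combes–Thomas and Agmon [12], [13]; see [14] for banded matrices. The step that joins them is to eliminate the controller from the difference of two optimality systems. This leaves a symmetric operator that is bounded by $\lambda_*$ and has off-diagonal decay independent of $\lambda$.

### C. Contributions

All results assume stabilizability, detectability, and the curvature and data bounds of Section II.

- *Pathwise turnpike.* For every $\lambda>\lambda_*$, Theorem 2 bounds the mean-square distance between the optimal process and a reference process. The optimal policies may be nonlinear.
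- *Time-varying moment references.* For the quadratic model, Theorem 3 identifies the references through nonautonomous Hamiltonian and Lyapunov equations. It contains the main result of [1].
- *Sharpness.* For the quadratic model with nonsingular empirical covariances, the turnpike holds exactly when $\lambda>\lambda_*$ (Theorem 4). Examples show that the orders of the rate and of the prefactor in Theorem 2 are optimal.
- *Wasserstein balls.* Corollary 2 treats the unpenalized problem with unrestricted support, under a strong convexity condition and an explicit bound on the radius.

### D. Organization of the paper

Section II sets up the game. Section III constructs its solution, and Section IV constructs the reference. Section V contains the turnpike theorems, Section VI gives examples, and Section VII concludes. Longer proofs are in the appendices.

## II. Problem formulation and main result

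### A. System model

Let $\mathcal X$ be a real separable Hilbert space, for example $\mathbb R^n$. The system is
$$x_{t+1}=Ax_t+Bu_t+\Xi w_t,\qquad x_t\in\mathcal X,\ u_t\in\mathbb R^m,\ w_t\in\mathbb R^k,\tag{1}$$
with bounded operators $A,B,\Xi$. We write $\top$ for the adjoint and $|x|_P^2=\langle x,Px\rangle$. An operator is *stable* if its spectral radius is less than one.

Fix bounded self-adjoint weights $Q,Q_f\succeq0$ and $R\succ0$. Put $z=(x,u)$, $D=[A\ \ B]$ and $H=\operatorname{diag}(Q,R)$.

**Assumption 1.** There are bounded operators $K^\circ,F^\circ$ such that $A+BK^\circ$ and $A+F^\circ Q^{1/2}$ are stable.

For each $t\in\mathbb Z$, samples $\widehat w_t^{(1)},\dots,\widehat w_t^{(M)}$ are given in a closed convex set $\mathbb W\subseteq\mathbb R^k$. Their empirical law, mean and covariance are $\nu_t$, $d_t$ and $\Sigma_t$. Data given only for some stages may be extended in any bounded way.

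### B. Wasserstein-penalized minimax formulation

**Assumption 2.** The stage costs $\ell_t(x,u)$ and the terminal cost $g(x)$ are $C^2$. For some $\alpha\in(0,1]$,
$$\alpha H\preceq\tfrac12\nabla^2\ell_t\preceq H,\qquad 0\preceq\tfrac12\nabla^2g\preceq Q_f.\tag{2}$$
Moreover, $\sup_t\big(|\nabla\ell_t(0)|+|d_t|+\operatorname{tr}\Sigma_t\big)<\infty$.

Fix $\lambda>0$ and a radius $\theta\in(0,\infty]$. The controller chooses $u_t=\pi_t(x_t)$. The adversary then chooses the conditional law $\gamma_t(x_t,u_t)$ of $w_t$ from
$$\mathcal D_t=\{\mu\in\mathcal P_2(\mathbb W):W_2(\mu,\nu_t)\le\theta\}.$$
The value function is
$$V_t(x)=\inf_\pi\sup_\gamma\mathbb E\Big[g(x_N)+\sum_{s=t}^{N-1}\big(\ell_s(x_s,u_s)-\lambda W_2^2(\gamma_s(x_s,u_s),\nu_s)\big)\,\Big|\,x_t=x\Big].\tag{3}$$
Policies are Borel, and we admit only pairs that give square-integrable states, inputs and disturbances.

The *quadratic model* is the case $\ell_t=|z|_H^2$, $g=|x|_{Q_f}^2$, $\mathbb W=\mathbb R^k$, $\theta=\infty$. For $\mathcal X=\mathbb R^n$ it is the game of [1].

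For $P\succeq0$ with $\Lambda(P):=\lambda I-\Xi^\top P\Xi\succ0$, define $\mathcal R(P)\succeq0$ by
$$|x|^2_{\mathcal R(P)}=\min_u\max_v\big\{|(x,u)|_H^2-\lambda|v|^2+|Ax+Bu+\Xi v|_P^2\big\}.\tag{4}$$
This is the Riccati map $Q+A^\top(I+PW)^{-1}PA$ of [1], [3]. Set $S_0=Q_f$ and $S_{j+1}=\mathcal R(S_j)$. Call $\lambda$ *feasible* if $\Lambda(S_j)\succ0$ for every $j\ge0$. The *critical penalty* is
$$\lambda_*=\inf\{\lambda>0:\lambda\text{ is feasible}\}.\tag{5}$$
It depends only on $A,B,\Xi,Q,R,Q_f$.

### C. Main result in brief

Let Assumptions 1 and 2 hold, and let $\lambda>\lambda_*$. Let $Z_t^*$ collect the optimal state, control, adjoint and adversarial displacement of the sample. There is a process $Z^e$, independent of $N$ and $x_0$, such that
$$\|Z_t^*-Z_t^e\|_2\le\frac C\varepsilon\Big(\rho^t\|x_0-x_0^e\|_2+\rho^{N-t}\|r_N^e\|_2\Big),\qquad 0\le t\le N,\tag{6}$$
where
$$\varepsilon=\min\{1,\lambda-\lambda_*\},\qquad\rho=e^{-c\sqrt\varepsilon}.$$
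Here $\|\cdot\|_2$ is the $L^2$ norm, and the terminal mismatch $r_N^e$ is bounded in $L^2$ uniformly in $N$.

Throughout, $c$ and $C$ are *structural* constants: they depend only on $A,B,\Xi,Q,R,Q_f,\alpha$. Constants written $C'$ may also depend on $\lambda$, on $|\nabla g(0)|$ and on the supremum in Assumption 2. They never depend on $N$, $t$ or $x_0$.

## III. Value function and critical penalty

### A. Riccati recursion and attenuation

Let $K(P)x$ be the minimizer in (4), and $L(P)x$ the corresponding maximizer. Put
$$A_c(P)=A+BK(P)+\Xi L(P)=(I+WP)^{-1}A.$$
Completing the square in $v$ gives, for $u=K(P)x$,
$$|z|_H^2-\lambda|v|^2+|Dz+\Xi v|_P^2=|x|^2_{\mathcal R(P)}-|v-L(P)x|^2_{\Lambda(P)}.\tag{7}$$
For horizon $N$, write $P_t=S_{N-t}$ and $\Phi_N(t,s)=A_c(P_t)\cdots A_c(P_{s+1})$, with $\Phi_N(s,s)=I$.

Call $\kappa\ge0$ an *attenuation level* if, for every $N$, there are linear feedbacks $u_t=K_tx_t$ such that every solution of $x_{t+1}=Dz_t+\Xi v_t$, $x_0=0$, satisfies
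$$\sum_{t<N}|z_t|_H^2+|x_N|_{Q_f}^2\le\kappa\sum_{t<N}|v_t|^2.\tag{8}$$
The first lemma is classical in substance [4].

**Lemma 1.** *Every feasible penalty is an attenuation level, and every penalty exceeding an attenuation level is feasible. Under Assumption 1, $\lambda_*<\infty$. Every $\lambda>\lambda_*$ is feasible and satisfies $\Lambda(S_j)\succeq(\lambda-\lambda_*)I$ for all $j$.*

**Lemma 2.** *Let $\lambda$ be feasible. Suppose there are $\delta,C_1>0$ and $\rho_1\in(0,1)$ such that, for all $j$ and $0\le s\le t\le N$,*
$$\Lambda(S_j)\succeq\delta I,\qquad\|L(S_j)\|\le C_1,\qquad\|\Phi_N(t,s)\|\le C_1\rho_1^{t-s}.$$
*Then $\lambda>\lambda_*$.*

Both lemmas are proved in Appendix A.

*Remark 1.* Suppose $P=\mathcal R(P)\succeq Q_f$, $\Lambda(P)\succ0$, and $A_c(P)$ is stable. Lemma 2 with terminal weight $P$ gives an attenuation level below $\lambda$. It is also one for $Q_f$, so $\lambda>\lambda_*$.

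The hypotheses of [1] provide such a $P$ [1, Proposition 1 and Remark 4]. They also imply Assumption 1, since $0\preceq W\preceq BR^{-1}B^\top$ gives $\operatorname{range}W^{1/2}\subseteq\operatorname{range}B$. Thus our hypotheses are weaker.

### B. Optimal policies

Let $\mathscr V(P)$ be the class of differentiable functions with
$$0\le V(x')-V(x)-\langle\nabla V(x),x'-x\rangle\le|x'-x|_P^2\quad\text{for all }x,x'.\tag{9}$$
Such functions are convex and have Lipschitz gradient. On $(\mathbb R^k)^M$ use the inner product $\langle a,b\rangle_M=\frac1M\sum_i\langle a^i,b^i\rangle$, and set
$$\mathcal C_t=\{v:\ \widehat w_t^{(i)}+v^i\in\mathbb W\text{ for all }i,\ \ |v|_M\le\theta\}.$$

**Theorem 1.** *Let Assumption 2 hold, and let $\Lambda(S_j)\succ0$ for $j<N$. Then $V_t\in\mathscr V(P_t)$. The Bellman equation has unique optimizers, which form a saddle point of (3) and have the following properties.*

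1. *Given $y=Ax+Bu$, the worst-case law is $\frac1M\sum_i\delta_{\widehat w_t^{(i)}+v^i}$. Here $v=v_t(y)\in\mathcal C_t$ is Lipschitz in $y$ and satisfies*
$$\langle\Xi^\top p-\lambda v,\,v'-v\rangle_M\le0\quad(v'\in\mathcal C_t),\qquad p^i=\tfrac12\nabla V_{t+1}\big(y+\Xi(\widehat w_t^{(i)}+v^i)\big).\tag{10}$$

2. *The control $u=\pi_t^*(x)$ is Lipschitz and satisfies*
$$\big(\tfrac12\nabla V_t(x),0\big)=\tfrac12\nabla\ell_t(x,u)+D^\top\tfrac1M\textstyle\sum_ip^i.\tag{11}$$

3. *In the quadratic model, $V_t$ is quadratic with leading coefficient $P_t$. The conditional mean of $w_t$ is affine in $x_t$, with linear part $L(P_{t+1})$. For a uniformly drawn sample $\widehat w_t$ and a deterministic $b_t$,*
$$x_{t+1}=A_c(P_{t+1})x_t+b_t+\Gamma(P_{t+1})(\widehat w_t-d_t),\qquad\Gamma(P):=\lambda\Xi\Lambda(P)^{-1}.\tag{12}$$

The proof is in Appendix A. Part 3 restates formulas from [1], [3].

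## IV. Optimality system and reference process

### A. The optimality system

Let $U$ be uniform on $[0,1]$ and let $i_t$, $t\in\mathbb Z$, be uniform on $\{1,\dots,M\}$, all independent. Put
$$\mathcal F_t=\sigma(U,\,i_s:s<t),\qquad\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t],\qquad\widehat w_t=\widehat w_t^{(i_t)}.$$
Let $\Pi_t$ be the metric projection in $L^2(\mathcal F_{t+1};\mathbb R^k)$ onto the closed convex set
$$\{v:\ \widehat w_t+v\in\mathbb W,\ \ \mathbb E_t|v|^2\le\theta^2\ \text{a.s.}\}.$$
This set contains $0$.

Given $x_0\in L^2(\mathcal F_0)$, realize the optimal closed loop by
$$u_t=\pi_t^*(x_t),\qquad v_t=v_t^{i_t}(Ax_t+Bu_t),\qquad w_t=\widehat w_t+v_t,\qquad p_t=\tfrac12\nabla V_t(x_t).$$
By (10) and (11), the process $Z_t^*=(x_t,u_t,p_t,v_t)$ solves
$$x_{t+1}=Dz_t+\Xi(\widehat w_t+v_t),\qquad(p_t,0)=\tfrac12\nabla\ell_t(z_t)+D^\top\mathbb E_tp_{t+1},\tag{13}$$
$$v_t=\Pi_t(\lambda^{-1}\Xi^\top p_{t+1}),\tag{14}$$
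with $p_N=\frac12\nabla g(x_N)$. At the last stage, $Z$ consists of $(x,p)$ only and $z$ means $x$.

### B. Exponential decay of perturbations

Fix integers $a<b$. A *candidate* on $[a,b]$ is a square-integrable process $Z$ that satisfies (14) and has $\mathcal F_t$-measurable $x_t,u_t,p_t$. Its *residuals* are
$$\begin{aligned}f_a&=x_a,& f_{t+1}&=x_{t+1}-Dz_t-\Xi v_t,\\ h_b&=p_b-\tfrac12\nabla g(x_b),& h_t&=(p_t,0)-\tfrac12\nabla\ell_t(z_t)-D^\top\mathbb E_tp_{t+1},\end{aligned}\tag{15}$$
for $a\le t<b$. Thus (13) says that $f_{t+1}=\Xi\widehat w_t$ and $h_t=0$.

We first consider a linear system with no adversary. For a process $\xi$ on $[a,b]$, write $\|\xi\|^2=\sum_t\|\xi_t\|_2^2$.

**Lemma 3.** *Let Assumption 1 hold. Let $H_t$ be $\mathcal F_t$-measurable self-adjoint operators with $\alpha H\preceq H_t\preceq H$ for $t<b$, and $0\preceq H_b\preceq Q_f$. For adapted square-integrable $(f,h)$, the system*
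$$\begin{aligned}x_a&=f_a,& x_{t+1}&=Dz_t+f_{t+1},\\ p_b&=H_bx_b+h_b,& (p_t,0)&=H_tz_t+D^\top\mathbb E_tp_{t+1}+h_t\end{aligned}\tag{16}$$
*has a unique adapted square-integrable solution. There are structural constants $c_0>0$ and $\beta_0\in(0,1]$ such that*
$$\|\omega(z,p)\|\le c_0\|\omega(f,h)\|\tag{17}$$
*for every positive deterministic sequence $\omega$ with $|\log(\omega_{t+1}/\omega_t)|\le\beta_0$.*

The next estimate is the basis of all the turnpike bounds.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $\lambda>\lambda_*$. There are structural constants $c,C>0$ such that, with $\rho=e^{-c\sqrt\varepsilon}$, any two candidates on $[a,b]$ satisfy*
$$\|Z_t-Z'_t\|_2\le\frac C\varepsilon\Big(\sum_{s=a}^b\rho^{2|t-s|}\big(\|f_s-f_s'\|_2^2+\|h_s-h_s'\|_2^2\big)\Big)^{1/2},\qquad a\le t\le b.\tag{18}$$

Both results are proved in Appendix B.

### C. The reference process

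**Proposition 2.** *Under the hypotheses of Proposition 1, system (13)–(14) has exactly one solution $Z^e$ on $\mathbb Z$ with $\mathcal F_t$-measurable $x_t^e,u_t^e,p_t^e$ and $\sup_t\|Z_t^e\|_2<\infty$. It does not depend on $U$. If the stage costs and samples do not depend on $t$, it is strictly stationary.*

*Proof.* Let $Z^n$ be the optimal process on $[-n,n]$ started from $x_{-n}=0$. The zero process is a candidate, with
$$f=0,\qquad h_t=-\tfrac12\nabla\ell_t(0),\qquad h_n=-\tfrac12\nabla g(0).$$
Comparing it with $Z^n$ in (18) gives $\sup_{n,t}\|Z_t^n\|_2\le C'$.

For $n'\ge n$, the residuals of $Z^n$ and $Z^{n'}$ on $[-n,n]$ differ only in $f_{-n}$ and $h_n$, and these differences are uniformly bounded. Hence $\|Z_t^n-Z_t^{n'}\|_2\le C'\rho^{n-|t|}$. The limit $Z^e$ solves (13)–(14), because all maps involved are Lipschitz on $L^2$. No $Z^n$ involves $U$.

Applying (18) on $[-n,n]$ to two bounded solutions and letting $n\to\infty$ proves uniqueness. In the time-invariant case the shifted process is another bounded solution, which gives stationarity. ∎

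Put $w_t^e=\widehat w_t+v_t^e$ and
$$r_N^e=\tfrac12\nabla g(x_N^e)-p_N^e.$$
Then $\sup_N\|r_N^e\|_2\le C'$. The law of $(x^e,u^e,w^e)$ is a limit of closed-loop laws, so it does not depend on how the samples are numbered.

## V. Turnpike estimates

### A. Pathwise and distributional turnpike

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\lambda>\lambda_*$. Then (6) holds for every $N\ge1$, every $x_0\in L^2(\mathcal F_0)$ and every $0\le t\le N$. The constants $c,C$ are structural. In particular, they do not depend on $\lambda$, $\theta$, $\mathbb W$, $M$ or the data.*

*Proof.* On $[0,N]$, the residuals of $Z^*$ and $Z^e$ agree except at the endpoints. There they differ by $x_0-x_0^e$ and $r_N^e$. Apply (18). ∎

Write $\mu_0$ for the law of $x_0$ and $\mu_t^e$ for the law of $x_t^e$.

**Corollary 1.** *Under the hypotheses of Theorem 2, for $0\le t<N$,*
$$W_2\big(\operatorname{Law}(x_t^*,u_t^*,w_t^*),\operatorname{Law}(x_t^e,u_t^e,w_t^e)\big)\le\frac C\varepsilon\Big(\rho^tW_2(\mu_0,\mu_0^e)+\rho^{N-t}\|r_N^e\|_2\Big).\tag{19}$$
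*The reference law is constant if $\ell_t$ and $\nu_t$ are. If $\mathbb W=\mathbb R^k$, and $\tilde\nu_t$ is a second sequence of $M$-sample laws with bounded second moments, then the two references satisfy*
$$W_2(\mu_t^e,\tilde\mu_t^e)\le\frac C\varepsilon\Big(\sum_{s\in\mathbb Z}\rho^{2|t-s-1|}W_2^2(\nu_s,\tilde\nu_s)\Big)^{1/2}.\tag{20}$$

*Proof.* The closed-loop law depends on $x_0$ only through $\mu_0$. Since $U$ is independent of $x_0^e$, we can choose $x_0$ as a function of $(x_0^e,U)$ that realizes an optimal coupling. As $w_t^*-w_t^e=v_t^*-v_t^e$, estimate (6) gives (19). Constancy follows from Proposition 2.

For (20), the projections $\Pi_t$ do not depend on the data. By Birkhoff's theorem, the second family of samples can be numbered so that each stage is matched optimally. Apply (18) on $[-n,n]$ and let $n\to\infty$. ∎

*Remark 2.* This answers the first question of [1]: the actual laws have a turnpike with no additional assumption. The reference law may move even when $d_t$ and $\Sigma_t$ are constant. For instance, in the quadratic model with $A=B=0$, the state $x_{t+1}^e$ is an affine image of $\widehat w_t$.

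### B. Mean and covariance turnpike

Let $m_t$ and $X_t$ denote the mean and covariance of the state. Bars denote the other means.

**Theorem 3.** *Consider the quadratic model under Assumptions 1 and 2, with $\lambda>\lambda_*$. Then $S_j\to P_{\rm ss}$ in norm, $\Lambda(P_{\rm ss})\succ0$, and $A_c:=A_c(P_{\rm ss})$ is stable. The reference moments are the unique bounded solutions on $\mathbb Z$ of*
$$\begin{gathered}m_{t+1}=Am_t-W\bar p_{t+1}+\Xi d_t,\qquad\bar p_t=Qm_t+A^\top\bar p_{t+1},\\ X_{t+1}=A_cX_tA_c^\top+\Gamma(P_{\rm ss})\Sigma_t\Gamma(P_{\rm ss})^\top,\end{gathered}\tag{21}$$
*with $\bar u_t^e=-R^{-1}B^\top\bar p^e_{t+1}$ and $\bar w_t^e=d_t+\lambda^{-1}\Xi^\top\bar p^e_{t+1}$. For $0\le t\le N$, omitting $\bar u$ and $\bar w$ at $t=N$,*
$$\begin{aligned}&|m_t^*-m_t^e|+|\bar p_t^*-\bar p_t^e|+|\bar u_t^*-\bar u_t^e|+|\bar w_t^*-\bar w_t^e|\\&\qquad\le\frac C\varepsilon\big(\rho^t|m_0-m_0^e|+\rho^{N-t}|Q_fm_N^e-\bar p_N^e|\big),\end{aligned}\tag{22}$$
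$$\|X_t^*-X_t^e\|\le C'\big(\rho^{2t}\|X_0-X_0^e\|+\rho^{N-t}\big).\tag{23}$$

The proof is in Appendix C.

If $d_t$ and $\Sigma_t$ are constant, uniqueness makes the solutions of (21) constant. They are then the static references of [1]. By Remark 1, Theorem 3 contains [1, Theorems 2 and 3]. It also answers the second question of [1].

### C. Necessity of the penalty condition

**Theorem 4.** *Consider the quadratic model under Assumptions 1 and 2, with $\Sigma_t\succ0$ for all $t$. If $\lambda$ is not feasible, then $V_0\equiv+\infty$ for all sufficiently large $N$. Moreover, the following are equivalent.*

1. *$\lambda>\lambda_*$.*
2. *The value is finite for every horizon, and estimates of the form (22)–(23) hold for some bounded references, with a prefactor and a rate $\rho<1$ independent of $N$, $t$ and $x_0$.*
3. *The value is finite for every horizon, and there are $C_1>0$ and $\rho_1\in(0,1)$ such that, for all deterministic $x_0$ and all $0\le t<N$,*
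$$|m_t^*|+|\bar w_t^*|+\|X_t^*\|\le C_1(1+\rho_1^t|x_0|).\tag{24}$$

The proof is in Appendix C. In particular, the estimate fails at $\lambda=\lambda_*$, even if every finite-horizon game is solvable there.

### D. Unpenalized Wasserstein balls

Now let $\mathbb W=\mathbb R^k$ and $\theta<\infty$, and remove the penalty from (3). We call this the *ball problem*. It is the formulation of [2], [3] in which the adversary chooses from a Wasserstein ball at each state.

**Corollary 2.** *Let Assumptions 1 and 2 hold. Suppose that, for some bounded $Q_0\succeq0$, the functions $\ell_t(x,u)-|x|_{Q_0}^2$ and $g(x)-|x|_{Q_0}^2$ are convex. Suppose also that $\Sigma_t\ne0$ for all $t$, and*
$$\theta\lambda_*<\sigma:=\inf_t\frac{\operatorname{tr}(\Xi^\top Q_0\Xi\Sigma_t)}{\sqrt{\operatorname{tr}\Sigma_t}}.\tag{25}$$
*Then the ball problem has the same Bellman optimizers as (3) with radius $\theta$ and penalty $\lambda=\sigma/\theta$. Consequently, Theorem 2 and estimate (19) hold for it, with $\varepsilon=\min\{1,\sigma/\theta-\lambda_*\}$.*

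The proof is in Appendix C.

## VI. Examples

### A. Unmatched disturbances

Take $A=\begin{bmatrix}1&1\\0&1\end{bmatrix}$, $B=\begin{bmatrix}0\\1\end{bmatrix}$, $\Xi=Q=I$ and $R=1$. The first diagonal entry of $W$ is $-1/\lambda$, so the hypotheses of [1] fail for every penalty. Assumption 1 holds. Hence, for every $Q_f\succeq0$, Theorem 2 applies on the nonempty half-line $\lambda>\lambda_*$.

### B. Optimality of the rate

Consider the scalar quadratic model with $A=\frac12$, $B=\Xi=Q=1$, $R=12$, $Q_f=0$ and zero data. The reference is zero, and $W\ge0$ requires $\lambda\ge12$.

At $\lambda=3$ we have $\mathcal R(P)=4/(4-P)$, and therefore
$$S_j=\frac{2j}{j+1},\qquad A_c(S_j)=\frac{j+1}{j+2},\qquad x_t^*=\frac{N-t+1}{N+1}\,x_0.$$
This penalty is feasible, but (6) fails for it. Thus $\lambda_*=3$.

For $\lambda>3$, we have $x_t^*\to A_c^tx_0$ as $N\to\infty$. The Riccati equation gives $A(A_c+A_c^{-1})=1+A^2+QW$. So $A_c=e^{-\beta}$, where
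$$\cosh\beta=1+\frac{\lambda-3}{3\lambda},\qquad\beta\sim\frac{\sqrt2}{3}\sqrt{\lambda-3}\quad\text{as }\lambda\downarrow3.$$
Any valid rate satisfies $\rho\ge e^{-\beta}$. The order $\sqrt\varepsilon$ in Theorem 2 therefore cannot be improved.

### C. Optimality of the prefactor

Take the scalar quadratic model with $A=B=0$, $\Xi=R=Q_f=1$, $Q=\frac12$ and samples $\pm1$. Then $\lambda_*=1$. For $1<\lambda<2$,
$$x_N^*=\frac{\lambda\,\widehat w_{N-1}}{\lambda-1},\qquad x_N^e=\frac{\lambda\,\widehat w_{N-1}}{\lambda-\frac12},\qquad r_N^e=\tfrac12x_N^e.$$
Hence $\|r_N^e\|_2\le1$, while $\|x_N^*-x_N^e\|_2\sim1/\varepsilon$ as $\lambda\downarrow1$. Taking $x_0=x_0^e$ shows that the factor $1/\varepsilon$ in (6) is needed.

### D. A ball without spread

Consider the scalar ball problem with quadratic costs, $A=a\in(0,1)$, $B=0$, $\Xi=Q=R=Q_f=1$ and $\nu_t=\delta_0$. Minkowski's inequality gives $\|x_{t+1}\|_2\le a\|x_t\|_2+\theta$. For $x_0=\pm1$, equality at all stages holds exactly when $w_t=\pm\theta$. So
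$$x_t^*=\pm\Big(a^t+\theta\,\frac{1-a^t}{1-a}\Big).$$
These trajectories stay apart for every $\theta>0$, and there is no turnpike. Thus (25) cannot simply be dropped.

## VII. Conclusion

Under stabilizability, detectability and the bounds of Assumption 2, the optimal closed loop has a mean-square turnpike for every penalty above $\lambda_*$. The general rate and prefactor have optimal order in $\lambda-\lambda_*$. For the quadratic model with nonsingular covariances, no smaller penalty works.

For a particular nonquadratic cost or constraint set, $\lambda_*$ is only a sufficient threshold. We do not claim that the radius in (25) is optimal. Nonlinear dynamics and input constraints are not covered.

## Appendix A. Proofs for Section III

### A. Proof of Lemma 1

If $\lambda$ is feasible, sum (7) with $P=P_{t+1}$ along a trajectory from $x_0=0$. This gives (8) with $\kappa=\lambda$.

Conversely, let $\lambda>\kappa$ for an attenuation level $\kappa$. Suppose $j$ is the first index with $\Lambda(S_j)\not\succ0$, and choose a unit vector $e$ with $|\Xi e|^2_{S_j}\ge\lambda$. Take $N=j+1$ and the feedbacks in (8), so that $x_0=0$ and $u_0=0$. Use $v_0=e$. At later stages use the maximizing response in (4) to the current $(x_t,u_t)$. Then
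$$\sum_{t<N}|z_t|_H^2+|x_N|_{Q_f}^2-\lambda\sum_{t<N}|v_t|^2\ge|\Xi e|_{S_j}^2-\lambda\ge0.$$
This contradicts (8), since $v\ne0$.

The feedback $K^\circ$ gives a finite attenuation level, so $\lambda_*<\infty$. The first two assertions show that every $\lambda>\lambda_*$ is feasible.

Finally, (4) is nondecreasing in $P$ and nonincreasing in $\lambda$. For $\lambda_*<\lambda'<\lambda$, induction gives $S_j(\lambda)\preceq S_j(\lambda')$, so $\Xi^\top S_j(\lambda)\Xi\prec\lambda'I$. Let $\lambda'\downarrow\lambda_*$. ∎

### B. Proof of Lemma 2

Start from $x_0=0$, use $u_t=K(P_{t+1})x_t$, and put $e_t=v_t-L(P_{t+1})x_t$. Then $x_{t+1}=A_c(P_{t+1})x_t+\Xi e_t$. The bounds on $\Phi_N$ and $L$, with Young's convolution inequality, give
$$\sum|v_t|^2\le C_2\sum|e_t|^2,$$
where $C_2\geq\delta/\lambda$ is independent of $N$. By (7), the left side of (8) is at most
$$\lambda\sum|v_t|^2-\delta\sum|e_t|^2\le(\lambda-\delta/C_2)\sum|v_t|^2.$$
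Lemma 1 now gives $\lambda_*\le\lambda-\delta/C_2$. ∎

### C. Proof of Theorem 1

We use the following fact. Suppose $V$ is convex and each $x$ has a vector $q$ with
$$V(x+\xi)\le V(x)+2\langle q,\xi\rangle+|\xi|_P^2\quad\text{for all }\xi.$$
Then $V\in\mathscr V(P)$ and $\nabla V(x)=2q$. Indeed, $V(x+\xi)\ge2V(x)-V(x-\xi)$ supplies the matching lower bound, which proves differentiability.

Argue backward from $g\in\mathscr V(Q_f)$. Let $V=V_{t+1}\in\mathscr V(P)$ with $P=P_{t+1}$, and define
$$\Psi(y,v)=\frac1M\sum_i\Big[V\big(y+\Xi(\widehat w_t^{(i)}+v^i)\big)-\lambda|v^i|^2\Big].$$

*The adversary.* The function $|\cdot|_P^2-V$ is convex and $\Lambda(P)\succ0$. So each summand is strongly concave in $v^i$. Hence $\Psi(y,\cdot)$ has a unique maximizer on $\mathcal C_t$, characterized by (10). It is Lipschitz in $y$ because $\nabla V$ is Lipschitz. Call the maximum $\widetilde V(y)$.

Given $\mu\in\mathcal D_t$, disintegrate an optimal coupling with $\nu_t$ to write
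$$\mu=\frac1M\sum_i\mu^i,\qquad W_2^2(\mu,\nu_t)=\frac1M\sum_i\int|w-\widehat w_t^{(i)}|^2\,d\mu^i.$$
Let $\widehat w_t^{(i)}+\bar v^i$ be the mean of $\mu^i$. Jensen's inequality gives $\bar v\in\mathcal C_t$ and
$$\int V(y+\Xi w)\,d\mu-\lambda W_2^2(\mu,\nu_t)\le\Psi(y,\bar v),$$
with equality only if every $\mu^i$ is a point mass.

Conversely, for $v\in\mathcal C_t$, the law $\mu_v=\frac1M\sum_i\delta_{\widehat w_t^{(i)}+v^i}$ satisfies $W_2(\mu_v,\nu_t)\le|v|_M$. It thus belongs to $\mathcal D_t$ and earns at least $\Psi(y,v)$. The adversary's value is therefore $\widetilde V(y)$. Its unique optimizer is $\mu_v$ with $v=v_t(y)$, and for this $v$,
$$W_2(\mu_v,\nu_t)=|v|_M.\tag{26}$$

*Regularity.* As a supremum of convex functions, $\widetilde V$ is convex. Put $\widetilde P=P+P\Xi\Lambda(P)^{-1}\Xi^\top P$ and $q=\frac1M\sum_ip^i$. For $v'\in\mathcal C_t$, (9) and (10) give
$$\begin{aligned}\Psi(y+\xi,v')&\le\widetilde V(y)+2\langle q,\xi\rangle+\frac1M\sum_i\Big(|\xi+\Xi(v'^i-v^i)|_P^2-\lambda|v'^i-v^i|^2\Big)\\&\le\widetilde V(y)+2\langle q,\xi\rangle+|\xi|_{\widetilde P}^2.\end{aligned}$$
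Thus $\widetilde V\in\mathscr V(\widetilde P)$ and $\nabla\widetilde V(y)=2q$.

*The controller.* The function $\ell_t(z)+\widetilde V(Dz)$ is jointly convex, strongly convex in $u$, and has Lipschitz gradient. So it has a unique minimizer $u=\pi_t^*(x)$, which is Lipschitz, and its minimum $V_t$ is convex.

At $x+\xi$, test the control $u+K(P)\xi$. Stationarity in $u$, together with (2) and (4), gives
$$V_t(x+\xi)\le V_t(x)+\langle\nabla_x\ell_t(z)+2A^\top q,\xi\rangle+|\xi|^2_{\mathcal R(P)}.$$
This proves $V_t\in\mathscr V(P_t)$ and (11).

Take conditional expectations and sum over the stages. The policy $\pi^*$ guarantees a cost at most $V_t$, and the maximizing laws guarantee a cost at least $V_t$. Hence $V_t$ is the value (3).

*The quadratic model.* If $V(x)=|x|_P^2+2\langle s,x\rangle+\text{const}$, then (10) becomes
$$\Lambda(P)(\widehat w_t^{(i)}+v^i)=\lambda\widehat w_t^{(i)}+\Xi^\top(Py+s).$$
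So $\widetilde V$ and $V_t$ are quadratic, with leading coefficients $\widetilde P$ and $\mathcal R(P)$. The control and the mean disturbance are affine, with linear parts $K(P)$ and $L(P)$. Subtracting the average over $i$ gives the last term of (12). ∎

## Appendix B. Proofs for Section IV

### A. Proof of Lemma 3

Put $\mathcal E(z,z')=\sum_{t=a}^b\mathbb E\langle H_tz_t,z_t'\rangle$. The functional $\mathcal E(z,z)+2\langle h,z\rangle$, subject to the state equation, is strongly convex in the adapted control. It therefore has a minimizer. Define $p$ backward by the state components of the adjoint equation. Stationarity then gives the input components. So (16) has a solution, whose $z$ is this minimizer.

Let $(z,p)$ be any solution, and let an adapted $z'$ solve the state equation with forcing $f'$. Summation by parts gives
$$\mathcal E(z,z')+\langle h,z'\rangle=\langle p,f'\rangle.\tag{27}$$

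Rewrite the state equation as
$$x_{t+1}=(A+F^\circ Q^{1/2})x_t-F^\circ Q^{1/2}x_t+Bu_t+f_{t+1}.$$
Stability, Young's inequality and $H_t\succeq\alpha H$ yield
$$\|z\|^2\le C\big(\mathcal E(z,z)+\|f\|^2\big).$$
Applying $[I\ \ K^{\circ\top}]$ to the adjoint equation gives
$$p_t=(A+BK^\circ)^\top\mathbb E_tp_{t+1}+[I\ \ K^{\circ\top}](H_tz_t+h_t).$$
Conditional expectation contracts $L^2$, so $\|p\|\le C(\|z\|+\|h\|)$. Using (27) with $z'=z$, we obtain
$$\|z\|^2\le C\big(\|f\|^2+(\|z\|+\|h\|)\|f\|+\|h\|\|z\|\big).$$
Hence $\|(z,p)\|\le c_1\|(f,h)\|$ with a structural $c_1$. This also proves uniqueness.

The process $\omega(z,p)$ solves (16) with forcing $\omega(f,h)$ plus the terms
$$\Big(\frac{\omega_{t+1}}{\omega_t}-1\Big)D\,\omega_tz_t,\qquad\Big(\frac{\omega_t}{\omega_{t+1}}-1\Big)D^\top\mathbb E_t\,\omega_{t+1}p_{t+1}$$
in the state and adjoint equations, respectively. Their joint norm is at most $(e^{\beta_0}-1)\|D\|\,\|\omega(z,p)\|$. Choose $\beta_0\in(0,1]$ with $c_1(e^{\beta_0}-1)\|D\|\le\frac12$. Then (17) holds with $c_0=2c_1$. ∎

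### B. Proof of Proposition 1

*Step 1: the difference system.* Write $\delta$ for the difference between the two candidates. Set
$$H_s=\frac12\int_0^1\nabla^2\ell_s(z'_s+\tau\,\delta z_s)\,d\tau,$$
and define $H_b$ in the same way from $g$. These operators satisfy the hypotheses of Lemma 3.

The pair $(\delta z,\delta p)$ solves (16) with forcing $(\delta f,\delta h)$, plus $\Xi\,\delta v_s$ in the equation for $x_{s+1}$. Projections are firmly nonexpansive, so (14) gives
$$\lambda\|\delta v_s\|_2^2\le\mathbb E\langle\delta v_s,\Xi^\top\delta p_{s+1}\rangle.\tag{28}$$

*Step 2: eliminating the controller.* For $v\in\bigoplus_{s=a}^{b-1}L^2(\mathcal F_{s+1};\mathbb R^k)$, solve (16) with $f_a=0$, $f_{s+1}=\Xi v_s$ and $h=0$. Define
$$(Gv)_s=\Xi^\top p_{s+1}.$$
By (27), $\langle Gv,v'\rangle=\mathcal E(z,z')$, where $z'$ is the solution for $v'$. So $G$ is symmetric. Moreover, $\langle Gv,v\rangle$ is the minimum of $\mathcal E(z,z)$ over adapted controls.

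Every $\kappa>\lambda_*$ is an attenuation level, and the feedbacks in (8) produce adapted controls. Apply (8) along each sample path, and use $H_s\preceq H$ and $H_b\preceq Q_f$. Letting $\kappa\downarrow\lambda_*$ gives
$$0\preceq G\preceq\lambda_*I.\tag{29}$$
Next apply (17), with $\omega_r=e^{\beta_0|r-s-1|}$, to a $v$ supported at stage $s$. This bounds the blocks of $G$:
$$\|G_{rs}\|\le c_0\|\Xi\|^2e^{-\beta_0|r-s|}.\tag{30}$$

*Step 3: the weighted estimate.* Fix $t$ and $0<\beta\le\beta_0/2$. Put
$$\omega_s=e^{-\beta|s-t|},\qquad y_s=\omega_{s+1}\delta v_s,\qquad E=\|\omega(\delta f,\delta h)\|.$$
Let $(z^0,p^0)$ solve (16) with forcing $(\delta f,\delta h)$. By linearity,
$$\Xi^\top\delta p_{s+1}=(G\,\delta v)_s+\Xi^\top p^0_{s+1}.$$
Multiply (28) by $\omega_{s+1}^2$, sum over $s$, and apply (17) to $p^0$:
$$\lambda\|y\|^2\le\sum_{r,s}\frac{\omega_{r+1}}{\omega_{s+1}}\,\mathbb E\langle y_r,G_{rs}y_s\rangle+c_0\|\Xi\|\,E\,\|y\|.$$

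Since $G$ is symmetric, the ratio of weights can be replaced by its average with its reciprocal. This average lies between $1$ and $\cosh(\beta(r-s))$. By (29), (30) and Young's inequality, the double sum is at most
$$\Big(\lambda_*+c_0\|\Xi\|^2\sum_{j\in\mathbb Z}(\cosh\beta j-1)e^{-\beta_0|j|}\Big)\|y\|^2\le(\lambda_*+c_2\beta^2)\|y\|^2.$$
Here $c_2$ is structural, because $\cosh\beta j-1\le\frac12\beta^2j^2e^{\beta_0|j|/2}$.

Choose $0<c\le\beta_0/2$ with $c_2c^2\le\frac12$, and take $\beta=c\sqrt\varepsilon$. Then $\lambda-\lambda_*-c_2\beta^2\ge\varepsilon/2$, so
$$\|y\|\le2c_0\|\Xi\|E/\varepsilon.$$
A further application of (17) gives
$$\|\omega(\delta z,\delta p)\|\le c_0(E+\|\Xi\|\|y\|)\le CE/\varepsilon.$$
Since $\omega_t=1$ and $\omega_{t+1}\ge e^{-1}$, estimate (18) follows. ∎

## Appendix C. Proofs for Section V

### A. Proof of Theorem 3

*Riccati limit.* First take zero data, for which $Z^e=0$. By (12) and Theorem 2,
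$$\|\Phi_N(t,0)\|\le C\varepsilon^{-1}\rho^t.\tag{31}$$
Compare horizons $N<N'$ from the same deterministic $x_0$. On $[0,N]$ the residuals differ only in $h_N$, by at most $C'\rho^N|x_0|$. The initial adjoints are $S_Nx_0$ and $S_{N'}x_0$. Thus (18) gives $\|S_N-S_{N'}\|\le C'\rho^{2N}$.

The limit $P_{\rm ss}$ satisfies $\Lambda(P_{\rm ss})\succ0$ by Lemma 1. Letting $N\to\infty$ in (31) gives $\|A_c^t\|\le C\varepsilon^{-1}\rho^t$, so $A_c$ is stable.

*Means.* Return to general data. Here $\Pi_t$ is the identity and the residuals are linear. So the expectation of a candidate is a candidate, and its residuals are the expected residuals. Applying (18) to $\mathbb EZ^*$ and $\mathbb EZ^e$ gives (22).

Averaging (13)–(14) gives the first line of (21), and the formulas for $\bar u^e$ and $\bar w^e$. Any two bounded solutions of that line define candidates with equal interior residuals. They coincide by (18) on $[-n,n]$, as $n\to\infty$.

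*Covariances.* By (12), every optimal process satisfies
$$X_{t+1}=A_c(P_{t+1})X_tA_c(P_{t+1})^\top+\Gamma(P_{t+1})\Sigma_t\Gamma(P_{t+1})^\top.\tag{32}$$
Apply this to the processes $Z^n$ of Proposition 2 and let $n\to\infty$. This gives the second line of (21). Its bounded solution is unique because $A_c$ is stable.

Let $\tilde x$ be the optimal state on $[0,N]$ started from $x_0^e$. Theorem 2 and the uniform bound on $Z^e$ give $\|\operatorname{Cov}\tilde x_t-X_t^e\|\le C'\rho^{N-t}$. By (32),
$$X_t^*-\operatorname{Cov}\tilde x_t=\Phi_N(t,0)(X_0-X_0^e)\Phi_N(t,0)^\top.$$
Together with (31), this proves (23). ∎

### B. Proof of Theorem 4

*Infeasible penalties.* Let $j$ be the first index with $\Lambda(S_j)\not\succ0$. Take $N>j$ and $t=N-j-1$. Theorem 1 applies to the last $j$ stages. So the adversary can guarantee a nonnegative quadratic continuation value with leading coefficient $S_j$.

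Let $e$ be a unit eigenvector of $\Xi^\top S_j\Xi$ with eigenvalue $\zeta\ge\lambda$. The adversary plays $\nu_s$ before stage $t$. At stage $t$ it plays $\mu_v$, with
$$v^i=\tau\langle e,\widehat w_t^{(i)}-d_t\rangle e.$$
These displacements average to zero. Hence, for every $y$,
$$\Psi(y,v)-\Psi(y,0)=\big(2\zeta\tau+(\zeta-\lambda)\tau^2\big)|e|_{\Sigma_t}^2.$$
The right side tends to infinity as $\tau\to\infty$. Since $\Psi(y,0)$ and the running costs are nonnegative, $V_0\equiv+\infty$.

*The equivalence.* Theorems 1 and 3 give 1⇒2, and 2⇒3 is immediate. Assume 3. By the first part, $\lambda$ is feasible, so (12) holds.

The vectors $m_t^*$ and $\bar w_0^*$ are affine in $x_0$, with linear parts $\Phi_N(t,0)$ and $L(S_{N-1})$. Scaling $x_0$ to infinity in (24) gives
$$\|\Phi_N(t,0)\|\le C_1\rho_1^t\quad(t<N),\qquad\|L(S_{N-1})\|\le C_1.$$
The case $t=N$ adds only the fixed factor $A_c(S_0)$. Since $\Phi_N(t,s)=\Phi_{N-s}(t-s,0)$, the product bound of Lemma 2 follows.

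For $x_0=0$ and $N\ge2$, (32) gives $X_1^*=\Gamma(S_{N-1})\Sigma_0\Gamma(S_{N-1})^\top$. This is bounded in $N$, and $\Sigma_0\succ0$. Therefore $\sup_j\|\Xi\Lambda(S_j)^{-1}\|<\infty$.

The matrix $\Lambda(S_j)$ equals $\lambda I$ on $\ker\Xi$. It preserves $(\ker\Xi)^\perp$, where $\Xi$ is bounded below. Hence $\sup_j\|\Lambda(S_j)^{-1}\|<\infty$. All hypotheses of Lemma 2 hold, and $\lambda>\lambda_*$. ∎

### C. Proof of Corollary 2

Consider (3) with radius $\theta$ and $\lambda=\sigma/\theta>\lambda_*$. Each $V_t-|\cdot|_{Q_0}^2$ is convex. For $t=N$ this is assumed. For $t<N$, it is a partial minimum of the jointly convex function $\ell_t(z)-|x|_{Q_0}^2+\widetilde V(Dz)$.

We claim that $v=v_t(y)$ satisfies $|v|_M=\theta$ for every $y$. Suppose $|v|_M<\theta$. Then $\lambda v^i=\Xi^\top p^i$, and $v^i$ maximizes $\psi(\widehat w_t^{(i)},\cdot)$ over $\mathbb R^k$, where
$$\psi(a,b)=V_{t+1}(y+\Xi(a+b))-\lambda|b|^2.$$
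With $\Delta^{ij}=\widehat w_t^{(j)}-\widehat w_t^{(i)}$, it follows that
$$\psi(\widehat w_t^{(j)},v^j)\ge\psi(\widehat w_t^{(j)},v^i)\ge\psi(\widehat w_t^{(i)},v^i)+2\lambda\langle v^i,\Delta^{ij}\rangle+|\Xi\Delta^{ij}|^2_{Q_0}.$$
Average over $i$ and $j$. The outer $\psi$ terms cancel, leaving
$$\operatorname{tr}(\Xi^\top Q_0\Xi\Sigma_t)\le\frac\lambda M\sum_i\langle v^i,\widehat w_t^{(i)}-d_t\rangle\le\lambda|v|_M\sqrt{\operatorname{tr}\Sigma_t}.$$
Thus $|v|_M\ge\sigma/\lambda=\theta$, a contradiction.

By (26), the worst-case law lies at distance exactly $\theta$ from $\nu_t$. Every $\mu\in\mathcal D_t$ satisfies
$$\int V_{t+1}(y+\Xi w)\,d\mu\le\widetilde V(y)+\lambda W_2^2(\mu,\nu_t)\le\widetilde V(y)+\lambda\theta^2.$$
Equality holds throughout for that law and for no other. By backward induction, the ball problem has value $V_t+(N-t)\lambda\theta^2$, with the same optimizers and the same adjoint. ∎
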